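\documentclass[aps,pra,amsmath,amssymb,amsfonts,floatfix,nofootinbib]{revtex4}
\usepackage{algorithm}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\neqb}{n_{\rm eq}}
\newcommand{\polylog}{{\rm polylog}(N)}

\begin{document}

\title{Accelerating Tensor PCA of Every Order by Amplifying a Density of States Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hastings gave classical and quantum algorithms that detect a spike in an order-four Gaussian tensor faster than the spectral algorithm, by the second and the twelfth power respectively. These speedups need a bound on the density of states which is not known to hold relative to the true norm of the Hamiltonian. We give algorithms that need no such assumption, whose speedups are the \emph{thirteenth} and the \emph{fifty-second} power, and that achieve recovery as well as detection. The comparison is with the true norm, so better norm bounds cannot remove it. More generally, for every order $p\geq 3$, even or odd, and every fixed signal strength $s=p!\lambda^2N^{p/2}$, the classical time is $N^{\ell+O(1)}$ and the quantum time is $N^{\ell/4+O(1)}$, where $\ell=(\kappa_p+\epsilon)s^{-2/(p-2)}$ and $\kappa_p$ is explicit: $\kappa_3=1/\sqrt{27}$ and $\kappa_4=1/2$. The main tool is an amplification theorem. It shows that a filter which passes a fraction $(\log N)^{-\omega(1)}$ of the states already suffices, and a bound this weak follows from second moments.
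\end{abstract}
\maketitle

The spectral algorithms of Refs.~\cite{wem,h20} find a rank-one spike in a Gaussian tensor of dimension $N$ by building from the tensor a Hamiltonian on $n$ bosons. Their guarantee applies once a variational energy for the spike exceeds the largest eigenvalue of the noise. Call the least such number of bosons $\neqb$. Up to a fixed polynomial factor, the classical time is then $N^{\neqb}$, and the quantum time is $N^{\neqb/4}$ \cite{h20,sokb}.

In Ref.~\cite{h26}, which is our starting point, Hastings proposed to use fewer bosons, to filter a chosen input state by its energy, and to test how much of the state survives. For tensors of order four he obtained detection in classical time $N^{\neqb/2}$ and in quantum time $N^{\neqb/8}$, or $N^{\neqb/12}$ with a multi-step variant. Recovery was left open. His argument needs the fraction of states above the cutoff to be about $N^{-n/2}$. That is so when $\neqb$ is computed from the matrix Chernoff bound. However, Kothari and Xu \cite{kx} showed that the Chernoff bound loses a factor $\sqrt{\log N}$, and Ref.~\cite{h26} notes that relative to their bound its speedups are no longer proven.

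Here we prove, with no assumption, that classical time $N^{\neqb/13}$ and quantum time $N^{\neqb/52}$ suffice for both detection and recovery when $\neqb$ is a large enough constant. This holds with $\neqb$ defined by the actual largest eigenvalue. It is the order-four case of a result with an explicit exponent for every order $p\geq3$.

There are two ingredients. The first is a different Hamiltonian. We add up tensor networks which carry $n$ lines from input to output, counting each network once. Their signals add coherently and their noises are orthogonal, so the needed $n$ is found by counting networks. For odd $p$, the elementary operation is allowed to be a tree of tensors, which gives more networks than the usual pair of tensors does. A second moment calculation shows that this Hamiltonian has few states of high energy, but the resulting fraction is only $N^{-o(1)}$.

The second ingredient makes this weak bound enough. Repeating the filter does not help by itself, since the noise that passed once will pass again. So between applications we act on each boson with a fresh random matrix, made from otherwise unused entries of the tensor. These matrices have a spike far too weak to be seen in their spectra. Still, they randomize the noise completely while keeping a $1/\polylog$ fraction of the signal. After $o(\log N/\log\log N)$ steps the noise is gone, and the signal has lost only a factor $N^{o(1)}$.

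Several other works are close to this one. Li \cite{li} and Kothari and Xu \cite{kx} gave polynomial time algorithms at every fixed signal strength, without optimizing the constant in the exponent. Li's algorithm counts hypergraphs by color coding \cite{ayz,hs}, and our sum over networks is a statistic of that kind. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{bknpw} sharpened the norm bound for the Kikuchi matrices of Ref.~\cite{wem} and described their limiting spectrum using a trace monoid. We use their theorem to show that, for every even $p$, our constant is smaller than any that a norm bound for those matrices can give. For sparse versions of the problem, quartic quantum speedups with recovery appear in Refs.~\cite{fontana,sh}. We also borrow the layering of a partially commutative word from Cartier and Foata \cite{cf}, partial traces from Ref.~\cite{hsss}, amplitude amplification on a chosen input state from Ref.~\cite{h20}, and the splitting of Gaussian data into independent copies from Ref.~\cite{sokb}.

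Two limitations should be stated. Our quantum algorithm is quartically faster than our classical one; we do not recover the sixth-power separation between the two that is proposed in Ref.~\cite{h26}. Also, as in that paper, the baseline $\neqb$ is defined by the variational criterion. The leading eigenvalue may respond to the spike at a smaller $n$, and we do not analyze that transition.

We always take $N\to\infty$ with $p$, the signal strength and an accuracy parameter $\epsilon$ fixed. ``With high probability'' means with probability $1-o(1)$. The exponent in $N^{O(1)}$ depends only on $p$ and $\epsilon$. Other implied constants, including that in $\polylog=(\log N)^{O(1)}$, may also depend on the signal strength. We count arithmetic operations on real numbers and two-qubit gates.

\cref{background} states the results, and \cref{algorithm} gives the algorithm. \cref{counting,dos} analyze the Hamiltonian, and \cref{many} proves the amplification theorem. \cref{runtime,recovery} treat the runtime and recovery, completing the proof of the main result, \cref{main}. \cref{baseline} makes the comparison with the spectral algorithms.

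\section{Background and Results}
\label{background}

Fix $p\geq3$. We observe
\be
T=\lambda v^{\otimes p}+G,
\ee
where $v$ is uniform on the sphere of radius $\sqrt N$ in $\mathbb R^N$ and $G$ has independent standard Gaussian entries. Observing the symmetrization of $T$ is equivalent, since the discarded part is independent noise that can be resampled. Either $\lambda=0$ (unspiked) or $\lambda=\overline\lambda$ (spiked), with $\overline\lambda>0$ known. We hold fixed
\be
s=p!\,\overline\lambda^2N^{p/2},\qquad\text{and write}\quad \sigma=s^{2/(p-2)}.
\ee
Detection means deciding which case holds. Recovery means finding, in the spiked case, a nonzero $y$ with $|\langle y|v\rangle|=(1-o(1))|y||v|$.

The exponent is defined by a counting problem. Take a finite set of \emph{colors}. A \emph{vertex} is a set of $p$ colors. A \emph{diagram} is a set of vertices in which each color occurs at most twice. A color that occurs twice is an \emph{edge}, and one that occurs once is a \emph{leg}. A \emph{piece} is a diagram whose vertices and edges form a tree, with its legs divided into \emph{inputs} and \emph{outputs} so that every vertex has equally many of each.

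A piece with $m$ vertices has $r_m=1+m(p-2)/2\geq2$ inputs and $pm/2$ other colors. Let $(pm/2)!\,w_m$ be the number of such pieces with a given set of inputs and a given set of other colors, with $w_m=0$ if there are none. Define
\be
\label{kappa}
f(x)=\sum_{m:\,w_m>0}\frac{w_m\,x^{r_m}}{(r_m-1)!},\qquad \kappa_p=\sup_{x\geq0}\,\bigl(x-f(x)\bigr).
\ee

If $p=2k$, every piece is a single vertex, because a leaf of a larger tree has an odd number of legs. So $f(x)=x^k/(k!(k-1)!)$ and
\be
\label{kappaeven}
\kappa_{2k}=\frac{k-1}{k}\,\bigl((k-1)!\bigr)^{2/(k-1)},\qquad \kappa_4=\frac12.
\ee
If $p$ is odd, then $w_2>0$, so $\kappa_p$ is again finite. For $p=3$, a piece with $r$ inputs is a trivalent tree with one input and one output at each of its $r$ leaves. There are $(2r-5)!!$ such trees with labeled leaves, where $(-1)!!=1$. Hence $f(x)=\sum_{r\geq2}(2r-5)!!\,x^r/(r-1)!=x(1-\sqrt{1-2x})$ for $x\leq 1/2$, the series diverges for larger $x$, and $\kappa_3=1/\sqrt{27}$. Pairs of tensors alone would give $1/4$.

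\begin{theorem}
\label{main}
For every $p\geq3$ and $\epsilon>0$ there is a constant $c_0=c_0(p,\epsilon)$ with the following property. Fix any $s>0$ and put
$$\ell=(\kappa_p+\epsilon)\,s^{-2/(p-2)}.$$
Then \cref{alg} achieves detection and recovery with high probability. For large $N$, it runs in time $N^{\ell+c_0}$ on a classical computer, and in time $N^{\ell/4+c_0}$ with a quantum computer of $\polylog$ qubits.
\end{theorem}

For $p=4$, the Hamiltonian of Refs.~\cite{h20,h26} on $n$ bosons is
\be
H_{\rm sp}(T)=\sum_{i,j,k,l}T^{\rm sym}_{ijkl}\,a^\dagger_ia^\dagger_ja_ka_l,
\ee
where $T^{\rm sym}$ is the average of $T$ over permutations of its indices. The variational energy of the spike is $E_0=\overline\lambda N^2n(n-1)$. Given a high-probability upper bound on the largest eigenvalue of $H_{\rm sp}(G)$, the number $\neqb$ is the least $n\geq2$ at which $E_0$ reaches that bound.

\begin{theorem}
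\label{lower}
Let $p=4$ and let $s$ be a sufficiently small constant. With high probability, the largest eigenvalue of $H_{\rm sp}(G)$ exceeds $E_0$ for all $2\leq n\leq6.55/s$.
\end{theorem}

So every valid bound gives $\neqb>6.55/s$. Take $\epsilon=0.003$ in \cref{main} and note that $13\times0.503<6.55$. For small $s$, the two runtimes are then at most $N^{\neqb/13}$ and $N^{\neqb/52}$.

We use three results from the literature, in addition to standard facts about Gaussians. First, for fixed $d_1\times d_2$ matrices $A_i$ and independent standard Gaussians $g_i$ (Theorem 4.1.1 of Ref.~\cite{tropp}),
\be
\label{nck}
\E\Bigl\|\sum_ig_iA_i\Bigr\|\leq\sqrt{2\log(d_1+d_2)}\,\max\Bigl(\Bigl\|\sum_i\langle i|\otimes A_i\Bigr\|,\Bigl\|\sum_i|i\rangle\otimes A_i\Bigr\|\Bigr).
\ee
Second, say that a quantum circuit \emph{encodes} a real matrix $A$ if $A$ is its block with all ancillas in state $0$. Given encodings of several matrices, one can encode their product, or a linear combination whose coefficients have absolute sum at most $1$, with one controlled use of each. If $F$ is a real even polynomial of degree $2q$ with $|F|\leq1$ on $[-1,1]$, one can encode $F(\sqrt{A^TA})$ with $O(q)$ uses of an encoding of $A$ and its inverse, and $O(1)$ more qubits. This circuit can be computed to error $\xi$ in time polynomial in $q$ and $\log(1/\xi)$ \cite{gslw}. Third, suppose a circuit produces the unnormalized vector $\psi$ when its ancillas are projected on $0$. Then $O(\xi^{-1}\log N)$ uses estimate $|\psi|$ to within $\xi$ with high probability, and an expected $O(1/|\psi|)$ uses prepare $\psi/|\psi|$ \cite{bhmt}.

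\section{The Algorithm}
\label{algorithm}

Let $C=\lfloor\sqrt{\log N}\rfloor$ and $d=\lfloor N/(C+1)\rfloor$. Fix disjoint sets of coordinates $\mathcal B_0,\ldots,\mathcal B_C$, each of size $d$. The colors are $1,\ldots,C$, and $\mathcal B_0$ is held in reserve. Let $V_c=\mathbb R^{\mathcal B_c}$, let $v_c$ be the restriction of $v$ to $\mathcal B_c$, and let $u_c=v_c/|v_c|$. For a set $A$ of colors, write $V_A=\bigotimes_{c\in A}V_c$ and $u_A=\bigotimes_{c\in A}u_c$. With high probability, $|v_c|^2=d(1+O(N^{-1/3}))$ for all $c$. We condition on such a $v$ from now on.

We first build the filter. For a vertex $e$, add the $p!$ blocks of $T$ whose indices have the colors of $e$ in some order, and divide by $\sqrt{p!}\,d^{p/4}$. This gives a tensor in $V_e$,
\be
\label{Ye}
Y_e=\mu_e\,u_e+d^{-p/4}G_e,
\ee
where the $G_e$ are independent and have independent standard Gaussian entries. In the unspiked case $\mu_e=0$. In the spiked case $\mu_e=\mu(1+O(N^{-1/3}))$, where the number $\mu$ is known:
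\be
\mu^2=s(d/N)^{p/2}=(1-o(1))\,sC^{-p/2}.
\ee
For a diagram $\Gamma$, let $Y_\Gamma$ be the contraction of the tensors $Y_e$, $e\in\Gamma$, along the edges. A diagram has at most $C$ vertices, so the number of diagrams is $C^{O(C)}=N^{o(1)}$.

Let $R$ and $J$ be the constants chosen in \cref{count}; they depend only on $p$ and $\epsilon$. From now on, pieces have at most $R$ vertices. Let $A,A'$ be disjoint sets of $j$ colors. A \emph{network} from $A$ to $A'$ is a diagram with legs $A\cup A'$ that can be partitioned into a sequence of pieces, so that the colors of $A$ are inputs, the colors of $A'$ are outputs, and every edge between two pieces is an output of the earlier and an input of the later. Then $Y_\Gamma$ maps $V_A$ to $V_{A'}$. It acts one piece at a time, with exactly $j$ tensor factors present between pieces.

Give a diagram $\Gamma$ the weight $\mu^{2|\Gamma|}$. Let $Z_j$ be the total weight of the networks from $A$ to $A'$, each counted once. This depends only on $j$, and $Z_0=1$. Put
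\be
K=\lceil\ell\rceil+2J,\qquad\Lambda=e^{\sqrt C},
\ee
and let $n\in\{0,\ldots,K\}$ maximize $Z_n\Lambda^{-n}$. \cref{count} will imply that $n\geq1$. By this choice,
\be
\label{gap}
Z_j\leq Z_n/\Lambda\qquad\text{for all }0\leq j<n.
\ee
Fix disjoint sets $I,O$ of $n$ colors, and define
\be
\label{XP}
X=\frac1{Z_n}\sum_{\Gamma:\,I\to O}\mu^{|\Gamma|}Y_\Gamma,\qquad H=X^TX,\qquad P=1-(1-H/q)^q.
\ee
Here $q=N^{o(1)}$ is an integer, specified in \cref{runtime}, such that $\|H\|\leq q$ with high probability. The operator $H$ on $V_I$ is our Hamiltonian, $P$ is the filter, and $u_I$ is the ideal state.

We next build the matrices used between filters. Define a unit tensor $\omega\in V_0^{\otimes(p-2)}$ as follows. For even $p$, it is a product of copies of $d^{-1/2}\sum_{i\in\mathcal B_0}|ii\rangle$. For odd $p$, it is such a product times $z/|z|$, where $z_a=\sum T_{a\,i_1i_1\,i_2i_2\cdots}$ and all indices lie in $\mathcal B_0$. For colors $c,c'$, possibly equal, let $M_{cc'}$ be the $\mathcal B_c\times\mathcal B_{c'}$ block of the matrix $d^{-1/2}T(\cdot,\cdot,\omega)$.

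The $Y_e$, the vector $z$ and the different $M_{cc'}$ read disjoint entries of $T$. So, given $\omega$,
\be
M_{cc'}=\eta_{cc'}|u_c\rangle\langle u_{c'}|+d^{-1/2}\,\Xi_{cc'},
\ee
with standard Gaussian matrices $\Xi_{cc'}$ that are independent of each other and of the $Y_e$. In the unspiked case $\eta_{cc'}=0$.

In the spiked case, put $\nu=\overline\lambda d^{p/4}=\Theta(C^{-p/4})$. The vector $z$ is $(1+o(1))\nu d^{p/4}u_0$ plus noise of variance $d^{(p-1)/2}$ in each coordinate. So $\langle u_0|z\rangle/|z|=(1+o(1))\nu d^{-1/4}$ with high probability. Each paired factor of $\omega$ has overlap $d^{-1/2}$ with $u_0^{\otimes2}$. Therefore $\eta_{cc'}$ is $(1+o(1))\nu$ for even $p$ and $(1+o(1))\nu^2$ for odd $p$. In both cases, with high probability,
\be
\label{eta}
1/\polylog\leq\eta_{cc'}\leq1.
\ee

Let
\be
\label{tdef}
\delta=\Lambda^{-1/2},\qquad t=\Bigl\lceil\frac{2n\log N}{\log(1/\delta)}\Bigr\rceil.
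\ee
For each $c\in I$, split $M_{cc}$ into $t$ independent copies. To do this, append $t-1$ fresh noise matrices of the same variance, and mix the $t$ matrices by an orthogonal matrix whose first column has all entries $1/\sqrt t$. The results $M_c^{(1)},\ldots,M_c^{(t)}$ have independent noise of variance $1/d$, and spike strength $\eta_c=\eta_{cc}/\sqrt t$. Set
\be
D_j=\bigotimes_{c\in I}\frac{M_c^{(j)}}4 .
\ee

Finally we choose the input state. Divide $I$ into $h=\lceil n/2\rceil$ groups, all of them pairs except for one singleton if $n$ is odd. On a pair $\{c,c'\}$ take $M_{cc'}$, regarded as a vector and normalized. On a singleton take a random unit vector. Let $\psi_0$ be the product of these vectors. The Frobenius norm of $M_{cc'}$ is $(1+o(1))\sqrt d$ with high probability. So in the spiked case, by \cref{eta}, with high probability
\be
\label{input}
\text{the factor of $\psi_0$ on each group $A$ has squared overlap $N^{-1\pm o(1)}$ with $u_A$.}
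\ee

\begin{algorithm}
\caption{Detection and recovery, classical or quantum}
\begin{itemize}
\item[1.] Define $\psi_j=PD_j\psi_{j-1}$ for $j=1,\ldots,t$. Find $|\psi_t|$ to within $N^{-h/2-1}$, by computing the vector classically or by quantum amplitude estimation.
\item[2.] (Detection) Report a spike if the result is at least $N^{-h/2-1/4}$. Otherwise report no spike and stop.
\item[3.] (Recovery) Fix $c\in I$. Find a real symmetric matrix that is entrywise within $N^{-3}$ of the reduced density matrix of $\psi_t/|\psi_t|$ on $V_c$. For each vector $x$ in an orthonormal eigenbasis of this matrix, form $T(x,\ldots,x,\cdot)$ and set its coordinates in $\mathcal B_0$ to zero. Output the longest of these vectors.
\end{itemize}
\label{alg}
\end{algorithm}

\section{Counting Networks}
\label{counting}

We begin with a conservation law. Take a network with a decomposition into pieces, and let $S$ be any subset of its vertices. A leg of $S$ lies in one vertex of $S$. Call the leg \emph{incoming} or \emph{outgoing} if it is an input or an output of the piece containing that vertex. Any other leg of $S$ is an edge inside a piece. Each vertex has as many inputs as outputs, and an edge of $S$ that joins two pieces counts once as each. Hence
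\be
\label{balance}
\text{$S$ has equally many incoming and outgoing legs.}
\ee

It follows that a network from $A$ to $A'$ determines its pieces, together with their inputs and outputs. To see this, take two decompositions, and let $S$ be the union of an initial segment of the pieces of the first. Half of the legs of $S$ lie in $A$, and the other half are outgoing. In the second decomposition the legs in $A$ are still incoming, so by \cref{balance} the others are still outgoing. Thus an edge between pieces of the first decomposition is an edge between pieces of the second, with the same direction. The converse holds by symmetry.

\begin{lemma}
\label{count}
There are $R$ and $J$, depending only on $p$ and $\epsilon$, such that $\max_{j\leq K}Z_j\geq\exp(C^{2/3}/2)$ for large $N$.
\begin{proof}
Put $\kappa=\kappa_p+\epsilon$, so that $\ell=\kappa/\sigma$. Let $f_R$ be the part of $f$ with $m\leq R$. For $R\geq2$, the sets $\{x\geq0:\kappa+f_R(x)\leq x\}$ are compact and nested. By \cref{kappa} their intersection is empty, so we may fix $R$ for which the set is empty. The polynomial
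$$g(x)=1+\frac{f_R(\kappa x)}\kappa=1+\sum_{m\leq R}g_mx^{r_m},\qquad g_m=\frac{w_m\kappa^{r_m-1}}{(r_m-1)!},$$
then satisfies $g(x)>x$ for all $x>0$. The ratio $g(x)/x$ diverges at $0$ and at $\infty$, so it has a minimum $\theta>1$ at some $x_0$.

The distribution with generating function $g(x_0x)/g(x_0)$ has bounded support and mean $1$. Let $p_J$ be the probability that $J$ independent samples from it sum to $J$. The coefficient of $x^J$ in $g(x)^J$ equals $\theta^Jp_J$. A centered random walk on the integers with bounded steps is recurrent, so $\sum_Jp_J=\infty$. We may therefore fix $J$ for which this coefficient is at least $3$.

Now we grow networks in rounds. Start with a fixed set $A_0$ of $K$ colors, a fixed $J$ of which are \emph{active} and the rest \emph{idle}. In a round, go through the active colors in increasing order. For each one, either do nothing or attach a piece. The inputs of the piece are this active color and some idle colors not yet consumed. Its other colors must be new. We require the pieces of the round to have $J$ inputs in total. Their $J$ outputs are the active colors of the next round, and the $K-J$ active or idle colors that were not consumed are its idle colors.

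Run $\lfloor C^{2/3}\rfloor$ rounds. This uses $o(C)$ colors, and at least $K-2J\geq\ell$ idle colors are available at every choice. So the pieces with $m$ vertices that can be attached at a given active color have total weight at least
$$(1-o(1))\,\frac{\ell^{\,r_m-1}}{(r_m-1)!}\,w_mC^{pm/2}\mu^{2m}=(1-o(1))\,g_m,$$
where we used $s^m=\sigma^{r_m-1}$. Whatever happened earlier, the choices in one round thus have total weight at least $2$.

Different runs give different diagrams. Indeed, the input set of the resulting network consists of its legs in $A_0$, so the diagram determines the pieces. The round of a piece is one more than the latest round of a piece that feeds it, or is $1$ if no piece feeds it. This recovers the run.

There are at most $2^K(C+1)^K$ possible pairs of input and output sets. So some $Z_j$ with $j\leq K$ is at least $2^{\lfloor C^{2/3}\rfloor-K}(C+1)^{-K}$.
\end{proof}
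\end{lemma}

This lower bound exceeds $\Lambda^K$ for large $N$, so $n\geq1$ as claimed.

\section{Ideal State and Density of States}
\label{dos}

We need the filter to reject pure noise. For recovery, we also need it to reject states in which only some of the bosons are aligned with the spike. For $A\subseteq I$, let $\Pi_A$ be the projector on $V_I$ that equals $|u_A\rangle\langle u_A|$ on $V_A$ and the identity on the other factors. Let $\rho_A=d^{|A|-n}\Pi_A$. Thus $\rho_\emptyset$ is maximally mixed and $\rho_I$ is the ideal state.

\begin{lemma}
\label{moments}
In the unspiked case, $\E\,\tr(H\rho_\emptyset)\leq1/\Lambda$. In the spiked case, $\langle u_O|X|u_I\rangle\to1$ in probability, $\E|X^Tu_O|^2\leq\polylog$, and $\E\,\tr(H\rho_A)\leq\polylog/\Lambda$ for every $A\subsetneq I$.
\begin{proof}
Insert \cref{Ye} in each $Y_\Gamma$, and let $S\subseteq\Gamma$ be the set of vertices where the noise term is taken. Write $L$ for the set of legs of $S$. This term equals $W_S\prod_{e\in\Gamma\setminus S}\mu_e$, where $W_S$ is built as follows. Contract the tensors $d^{-p/4}G_e$, $e\in S$, along the edges of $S$. Contract each leg $c\in L\setminus(I\cup O)$ with $u_c$. Include a factor $u_c$ for each $c\in(I\cup O)\setminus L$. The result does not depend on $\Gamma$, so we may write $X=\sum_Sa_SW_S$.

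Let $\pi(S)$ be the probability that $S\subseteq\Gamma$, when a network $\Gamma$ from $I$ to $O$ is drawn with probability $\mu^{2|\Gamma|}/Z_n$. In the spiked case, uniformly in $S$,
\be
a_S=(1+o(1))\,\mu^{-|S|}\pi(S).
\ee
In particular $a_\emptyset=1+o(1)$ and $\sum_Sa_S^2\leq C^{O(C)}=N^{o(1)}$.

For $S\neq S'$, some $G_e$ occurs in only one of $W_S,W_{S'}$, so all cross terms have expectation zero. The diagram $S$ has $(p|S|-|L|)/2$ edges. So for $S\neq\emptyset$ its contracted noise tensor has mean zero, and has covariance $d^{-|L|/2}$ times the identity on $V_L$. This gives
\be
\label{WS}
\E\langle u_O|W_S|u_I\rangle^2=d^{-|L|/2},\qquad\E\,\tr(W_S\rho_AW_S^T)=d^{-\chi},\qquad
\chi=\frac{|L\setminus O|-|L\cap O|}2+|I\setminus(A\cup L)|.
\ee
Every connected component of a network has a leg, since its earliest piece has an input in $I$. Hence $L\neq\emptyset$ whenever $S\neq\emptyset$. The variance of $\langle u_O|X|u_I\rangle$ is therefore at most $N^{-1/2+o(1)}$, and its mean is $a_\emptyset$.

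The legs in $L\cap O$ are outgoing, so \cref{balance} gives $|L\cap O|\leq|L\setminus O|$. Thus both terms of $\chi$ are nonnegative. The sets with $\chi>0$ have $\chi\geq1/2$, and together they contribute at most $N^{-1/2+o(1)}$ to $\E\,\tr(H\rho_A)$.

Suppose that $\chi=0$, and let $\Gamma$ be any network from $I$ to $O$ that contains $S$. By \cref{balance}, every leg in $L\setminus O$ is incoming. So $S$ is a union of pieces, and none of them feeds a piece outside $S$. It follows that $\Gamma\setminus S$ is a network from $I\setminus L$ to $(O\setminus L)\cup(L\setminus(I\cup O))$. Both sets are determined by $S$. Also $I\setminus L\subseteq A$, since $\chi=0$. Therefore
$$\pi(S)\leq\mu^{2|S|}\max_{j\leq|A|}Z_j/Z_n.$$
Moreover $|L|=2|L\cap O|\leq2n$. Within a given $\Gamma$, the set $L$ determines $S$, because the symmetric difference of two subsets with the same legs has no legs and so is empty. Each $\Gamma$ thus contains at most $(C+1)^{2n}$ sets with $\chi=0$, and so $\sum_{\chi=0}\pi(S)\leq(C+1)^{2n}$. We conclude that
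\be
\label{HA}
\E\,\tr(H\rho_A)\leq2(C+1)^{2n}\max_{j\leq|A|}\frac{Z_j}{Z_n}+N^{-1/2+o(1)}.
\ee
For $A\subsetneq I$, apply \cref{gap}. For $A=I$, we get $\E|Xu_I|^2\leq\polylog$. Reversing all networks exchanges $I$ with $O$ and $X$ with $X^T$, so the same bound holds for $\E|X^Tu_O|^2$.

In the unspiked case only the terms $S=\Gamma$ remain. They have $a_\Gamma=\mu^{|\Gamma|}/Z_n$ and $\chi=0$. So $\E\,\tr(H\rho_\emptyset)=1/Z_n\leq1/\Lambda$.
\end{proof}
\end{lemma}

The ideal state need not be close to an eigenvector of $H$. The next lemma shows that enough of it passes the filter anyway.

\begin{lemma}
\label{filter}
With high probability, $0\leq P\leq1$ and the following hold. In the unspiked case, $\tr(P\rho_\emptyset)\leq\delta$. In the spiked case, $\tr(P\rho_A)\leq\delta$ for every $A\subsetneq I$, and $\langle u_I|P|u_I\rangle\geq1/\polylog$.
\begin{proof}
For $0\leq x\leq q$ we have $x/(1+x)\leq1-(1-x/q)^q\leq\min(1,x)$. So $P\leq H$, and the upper bounds follow from \cref{moments} and Markov's inequality. For the lower bound, Cauchy--Schwarz gives
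$$\langle u_I|P|u_I\rangle\geq\langle u_I|X^T(1+XX^T)^{-1}X|u_I\rangle\geq\frac{\langle u_O|X|u_I\rangle^2}{1+|X^Tu_O|^2}.$$
Now use \cref{moments} and Markov's inequality again.
\end{proof}
\end{lemma}

\section{Success Probability after Many Steps}
\label{many}

The following theorem uses nothing about how $P$ was constructed. It applies to our filter because $\log(1/\delta)=\Theta((\log N)^{1/4})$.

\begin{theorem}
\label{amplify}
Let $P$ be any symmetric matrix on $V_I$ that is a function of the $Y_e$ and satisfies the conclusions of \cref{filter} for some $\delta=(\log N)^{-\omega(1)}$. Define $t$ from this $\delta$ as in \cref{tdef}, and let $\psi_j=PD_j\psi_{j-1}$. With high probability, $|\psi_t|^2\leq N^{-h-1+o(1)}$ in the unspiked case, while in the spiked case
$$N^{-h-o(1)}\leq\langle u_I|\psi_t\rangle^2\leq|\psi_t|^2\leq N^{-h+o(1)}.$$
\begin{proof}
We have $t=o(\log N/\log\log N)$, so $\polylog^t=N^{o(1)}$. Also $\delta^t\leq N^{-2n}\leq N^{-h-1}$. Condition on $P$, $\omega$ and $\psi_0$, and assume that their high-probability properties hold. The remaining randomness is the independent noise in the $nt$ matrices $M_c^{(j)}$.

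We start with the upper bounds. For $M=M_c^{(j)}$ and a fixed matrix $\rho$ on $V_c$,
$$\E[M\rho M^T]=\eta_c^2\,\langle u_c|\rho|u_c\rangle\,|u_c\rangle\langle u_c|+\frac{\tr(\rho)}{d}\,1.$$
Taking the tensor product over $c\in I$, we find for any fixed vector $\psi$ that
\be
\label{channel}
\E\bigl[D_j|\psi\rangle\langle\psi|D_j^T\bigr]=16^{-n}\sum_{A\subseteq I}\Bigl(\prod_{c\in A}\eta_c^2\Bigr)|\Pi_A\psi|^2\,\rho_A.
\ee
In the unspiked case only $A=\emptyset$ contributes. Since $P^2\leq P$, we get $\E|\psi_t|^2\leq\delta^t$, and Markov's inequality finishes this case.

In the spiked case, let $m_j(A)=\E|\Pi_A\psi_j|^2$. The sum in \cref{channel} has $2^n$ terms, and $\eta_c\leq1$. Hence
\be
\label{recur}
m_j(A')\leq\max_{A\subseteq I}\;m_{j-1}(A)\,\tr(\Pi_{A'}P\rho_AP).
\ee
The trace is at most $\|\rho_A\|\,\tr\,\Pi_{A'}=d^{|A|-|A'|}$. So the quantity $Q_j=\max_Ad^{|A|-n}m_j(A)$ does not increase with $j$.

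At $j=0$, the expression $d^{|A|-n}m_0(A)$ is a product over the $h$ groups. A group contained in $A$ contributes $N^{-1+o(1)}$ by \cref{input}, and any other group contributes at most $1/d$. Hence $m_j(I)\leq Q_0\leq N^{-h+o(1)}$ for all $j$. Now take $A'=\emptyset$ in \cref{recur}, and use $m_{j-1}(A)\leq m_{j-1}(\emptyset)$ for $A\subsetneq I$. This gives
$$m_j(\emptyset)\leq\max\bigl(Q_0,\ \delta\,m_{j-1}(\emptyset)\bigr).$$
So $\E|\psi_t|^2\leq\max(Q_0,\delta^t)\leq N^{-h+o(1)}$, and Markov's inequality gives the upper bound.

For the lower bound, order the $nt$ noise matrices. Let $F_i$ be the value of $\langle u_I|\psi_t\rangle$ when all but the first $i$ of them are set to zero. Then
$$|F_0|=\Bigl(\langle u_I|P|u_I\rangle\prod_{c\in I}\frac{\eta_c}4\Bigr)^t\,|\langle u_I|\psi_0\rangle|\geq N^{-h/2-o(1)}.$$
The amplitude is an affine function of each noise matrix. So, given the first $i-1$ of them, $F_i$ is Gaussian with mean $F_{i-1}$.

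A Gaussian with mean $a\neq0$ and variance $b^2>0$ has density at most $e^{-a^2/8b^2}/(b\sqrt{2\pi})\leq1/(2|a|)$ on $[-|a|/2,|a|/2]$. Therefore $|F_i|\geq|F_{i-1}|/\log N$ except with probability $1/\log N$; this is trivially true if the variance is zero. Since $nt=o(\log N)$, with high probability $|F_{nt}|\geq(\log N)^{-nt}|F_0|\geq N^{-h/2-o(1)}$.
\end{proof}
\end{theorem}

The threshold in step 2 of \cref{alg} lies between the two cases, with a margin larger than the error allowed in step 1. This proves detection.

\section{Runtime}
\label{runtime}

We need a bound on the norm of a single piece, and logarithmic losses in it are harmless. The proof iterates \cref{nck}, which is a standard method for matrix chaos \cite{blnv}.

\begin{lemma}
\label{norm}
There is a number $1\leq b\leq\polylog$ such that, with high probability, every piece $\tau$ has $\|Y_\tau\|\leq b$ as a map from its inputs to its outputs.
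\begin{proof}
There are $C^{O(1)}$ pieces. By Markov's inequality and a union bound, it suffices to show that $\E\|Y_\tau\|\leq\polylog$. Expand using \cref{Ye}, and consider the term with noise on $S\subseteq\tau$. The other vertices supply factors $\mu_e\leq1$ and unit vectors. Contracting some indices of $G_e$ with unit vectors leaves a standard Gaussian tensor of lower order. So we must bound $d^{-p|S|/4}$ times a contraction of independent standard Gaussian tensors along a forest. If the forest has $r$ inputs, $r$ outputs and $r'$ edges, then $2r+2r'\leq p|S|$.

Apply \cref{nck} at each vertex in turn, bounding the maximum by a sum. At the cost of a factor $\polylog$, this leaves $2^{|S|}$ deterministic matrices. In each of them, the indices of every vertex have been added either all to the row index or all to the column index. Outputs also occur in the row index, and inputs in the column index.

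Each color now occurs twice, and the matrix is a tensor product over colors. The factor for a color is the identity if its two occurrences are on opposite sides. Otherwise it is $\sum_i|ii\rangle$ or its transpose, which has norm $\sqrt d$. At each vertex, exactly half of the inputs and outputs are of the second kind. So the norm is at most $d^{(r+r')/2}\leq d^{p|S|/4}$.
\end{proof}
\end{lemma}

Let $\mathcal N$ be the number of networks from $I$ to $O$, and take $q=\lceil\mathcal Nb^C\rceil^2=N^{o(1)}$. We have $\mu\leq1\leq Z_n$ for large $N$. So $X/\sqrt q$ is a linear combination of products of the matrices $Y_\tau/b$, with nonnegative coefficients of sum at most $1$. In particular $\|H\|\leq q$ with high probability. The usual bound on the norm of a square Gaussian matrix also gives $\|M_c^{(j)}\|\leq4$ for all $j,c$ with high probability. The list of networks, the numbers $Z_j$ and the number $n$ are found by enumeration in time $N^{o(1)}$.

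Classically, we store vectors with $d^n$ entries. Applying one piece or one $M_c^{(j)}$ takes time $d^nN^{O(1)}$, and computing $\psi_t$ takes $N^{o(1)}$ such applications. The reduced density matrix costs another $d^nN^{O(1)}$. Since $n\leq\ell+2J+1$, the total is $N^{\ell+O(1)}$.

For the quantum algorithm, each $Y_\tau/b$ and each $M_c^{(j)}/4$ is an explicit matrix of dimension $N^{O(1)}$ and norm at most $1$. It has a unitary dilation with one ancilla qubit, which can be compiled into $N^{O(1)}$ gates. The factors of $\psi_0$ can also be prepared with $N^{O(1)}$ gates. Products and a linear combination then encode $X/\sqrt q$, and the polynomial $F(x)=1-(1-x^2)^q$ encodes $P$. We obtain a circuit with $N^{O(1)}$ gates on $\polylog$ qubits that produces $\psi_t$ when its ancillas are projected on $0$. Its error can be made smaller than any fixed power of $1/N$ at a cost $\polylog$.

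Step 1 uses this circuit $N^{h/2+O(1)}$ times. Step 3 measures $N^{O(1)}$ copies of $\psi_t/|\psi_t|$, and each copy takes $N^{h/2+O(1)}$ uses to prepare. Since $h/2\leq(n+1)/4$, the total time is $N^{\ell/4+O(1)}$. If a norm bound fails or this time is exceeded, we abort; this has probability $o(1)$.

\section{Recovery}
\label{recovery}

Consider the spiked case. By \cref{amplify}, the state $\psi_t/|\psi_t|$ has squared overlap at least $N^{-o(1)}$ with $u_I$. So its reduced density matrix $\rho$ on $V_c$ satisfies $\langle u_c|\rho|u_c\rangle\geq N^{-o(1)}$. The estimate of $\rho$ in step 3 is within $N^{-3/2}$ in trace norm. It therefore satisfies the same inequality, and its eigenvalues have absolute sum at most $2$. Hence one of its eigenvectors $x$ has $|\langle u_c|x\rangle|\geq N^{-o(1)}$, that is, $|\langle v|x\rangle|\geq N^{1/2-o(1)}$.

The rest is one step of tensor power iteration, as in Refs.~\cite{mr,wem}. Step 3 reads entries of $T$ whose first $p-1$ indices lie in $\mathcal B_c$ and whose last index lies outside $\mathcal B_0$. None of these has been used before: the $Y_e$ read entries with distinct colors, while $z$ and the $M_{cc'}$ read entries with last index in $\mathcal B_0$.

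Let $v'$ be $v$ with its coordinates in $\mathcal B_0$ set to zero, so that $|v'|^2=(1-o(1))N$. Given the eigenbasis, the vector formed from an eigenvector $x$ is
$$\overline\lambda\langle v|x\rangle^{p-1}v'+g_x,$$
where $g_x$ is a standard Gaussian vector on the coordinates outside $\mathcal B_0$. With high probability, $|g_x|\leq2\sqrt N$ for all $d$ eigenvectors. For the eigenvector found above, the first term has length at least $N^{(p-2)/4-o(1)}\sqrt N$. So the longest vector is a multiple of $v'$ up to a relative error $o(1)$. This proves recovery and completes the proof of \cref{main}.

\section{How many bosons do the spectral algorithms need?}
\label{baseline}

We first prove \cref{lower}, using trial states built from the noise itself. Let $p=4$ and $\hat G=\sqrt{24}\,G^{\rm sym}$, so that the entries of $\hat G$ with distinct indices have variance $1$. Define
$$\hat H=\frac1{4N}\sum_{i,j,k,l}\hat G_{ijkl}\,a^\dagger_ia^\dagger_ja_ka_l=\frac{\sqrt{24}}{4N}H_{\rm sp}(G).$$
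In this section $n\geq2$ is an arbitrary fixed number of bosons. Let $\lambda_1(n)$ be the largest eigenvalue of $\hat H$, and let $e(n)=\liminf_{N\to\infty}\E\lambda_1(n)$. As a function of $G$, $\lambda_1(n)$ has Lipschitz constant $O(n^2/N)$, so its variance tends to zero. Tracing out bosons does not change the two-particle density matrix, so
\be
\label{mono}
\frac{\lambda_1(n)}{n(n-1)}\ \text{ is nonincreasing in $n$.}
\ee

\begin{lemma}
\label{trial}
For all sufficiently large $n$, $e(n)\geq0.642\,n^{3/2}$.
\begin{proof}
For $j=0,1,2,3$, consider the chain of $j$ four-valent vertices. It has $2j+2$ legs and $3j+1$ lines; for $j=0$ it is a single line, both of whose ends are legs. The numbers of automorphisms are $\alpha_j=2,24,72,144$. Take a forest with $k_j$ copies of chain $j$. It has $n'=\sum_j(2j+2)k_j$ legs, $m=\sum_jjk_j$ vertices and $2m+n'/2$ lines. Define the $n'$-boson state
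$$|k\rangle=N^{-m-n'/4}\Bigl(\prod_j\alpha_j^{k_j}k_j!\Bigr)^{-1/2}\sum\ \prod_{\rm vertices}\hat G\ \prod_{\rm legs}a^\dagger\,|0\rangle,$$
where the sum is over labelings of the lines by distinct indices in $\{1,\ldots,N\}$.

Two labeled forests have nonzero expected inner product only if they use the same entries of $\hat G$ and the same occupation numbers, that is, only if they are isomorphic as labeled forests. Each labeling is isomorphic to $2^{-k_0}\prod_j\alpha_j^{k_j}k_j!$ labelings, and its $k_0$ doubly occupied modes supply a factor $2^{k_0}$. So $\E\langle k'|k\rangle\to\delta_{kk'}$.

The operator $\hat H$ picks an unordered pair of legs and attaches to them a new vertex with two new legs, with coefficient $1/(2N)$. All moments of $\hat G$ are nonnegative, so dropping terms can only decrease $\E\langle k'|\hat H|k\rangle$. Keep the terms in which the labels stay distinct and two chains $i,j$ are joined into the chain $i+j+1\leq3$. For $(i,j)=(0,0),(0,1),(0,2),(1,1)$, the number of pairs of legs that join two given chains is $4,8,12,16$. The normalization multiplies this number by $\frac12\sqrt{\alpha_{i+j+1}/(\alpha_i\alpha_j)}$, by a further $\frac12$ if $i=j$, and by the usual bosonic square roots of the $k$'s. So the matrix $\E\langle k'|\hat H|k\rangle$ is, up to $o(1)$, entrywise at least the matrix of the four-mode boson Hamiltonian
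$$H_{\rm eff}=\sqrt6\,b_1^\dagger b_0^2+2\sqrt6\,b_2^\dagger b_0b_1+6\,b_3^\dagger b_0b_2+2\,b_3^\dagger b_1^2+{\rm h.c.}$$

Let $\phi$ be a unit vector with nonnegative entries in a sector of fixed $n'\geq2$, and let $\Psi=\sum_k\phi_k|k\rangle$. Then $\E|\Psi|^2\to1$. Also $\E|\Psi|^4=O(1)$ by Gaussian hypercontractivity, since $\Psi$ is a polynomial of bounded degree in $G$. The variance of $\lambda_1(n')$ tends to zero, so Cauchy--Schwarz gives
$$\E\langle\Psi|\hat H|\Psi\rangle\leq\E\bigl[\lambda_1(n')|\Psi|^2\bigr]=\E\lambda_1(n')\,\E|\Psi|^2+o(1).$$
Therefore $e(n')\geq\langle\phi|H_{\rm eff}|\phi\rangle$.

Now take the coherent state of $b_0,\ldots,b_3$ with amplitudes $\sqrt n\,(0.48,\,0.28,\,0.17,\,0.085)$. Its energy under $H_{\rm eff}$ exceeds $0.6497\,n^{3/2}$. In this state $n'$ has mean $1.0056\,n$ and variance $O(n)$. The operator $H_{\rm eff}$ conserves $n'$ and has norm $O(n'^{3/2})$ in each sector. So the sectors with $n'<n$ contribute $o(n^{3/2})$ to the energy as $n\to\infty$. In the other sectors, \cref{mono} gives $e(n')\leq e(n)\,n'(n'-1)/(n(n-1))$. Hence
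$$(0.6497-o(1))\,n^{3/2}\leq(1.0056^2+o(1))\,e(n),$$
and $0.6497/1.0056^2>0.642$.
\end{proof}
\end{lemma}

The ratio of the largest eigenvalue of $H_{\rm sp}(G)$ to $E_0$ is $4\lambda_1(n)/(\sqrt s\,n(n-1))$. Take $n=\lfloor6.55/s\rfloor$ with $s$ small. By \cref{trial}, the ratio is with high probability at least $4\times0.641/\sqrt{6.55}>1$. By \cref{mono} it is no smaller for fewer bosons. This proves \cref{lower}.

The trial states use doubly occupied modes, which the Kikuchi matrices of Refs.~\cite{wem,kx,bknpw} do not have. We end with a weaker comparison that applies to those matrices, for every even $p=2k$. Let $\mathcal Y$ be the level-$n$ Kikuchi noise matrix, normalized so that each row has expected squared length $1$. In this normalization, the square of the variational energy of the spike tends to $s\binom nk/k!$. The norm-based guarantee applies when this energy exceeds $\|\mathcal Y\|$.

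Let $\mathcal T$ be the monoid generated by the $k$-subsets of $\{1,\ldots,n\}$, subject only to the relations that disjoint subsets commute. Let $U$ be the operator on square-summable functions on $\mathcal T$ that sends $|w\rangle$ to $\sum_a|wa\rangle$, summed over generators $a$. Theorem 1.5 of Ref.~\cite{bknpw} states that $\mathcal Y$ converges in moments to $\binom nk^{-1/2}(U+U^\dagger)$. As noted there, it follows that $\|\mathcal Y\|\geq\binom nk^{-1/2}\|U+U^\dagger\|-o(1)$ with high probability.

\begin{lemma}
\label{kikuchi}
Let $p=2k\geq4$ and $k\leq n<4^{1/(k-1)}\kappa_p/\sigma$. Then, with high probability, $\|\mathcal Y\|^2>s\binom nk/k!$.
\begin{proof}
We bound the number $t_m$ of elements of $\mathcal T$ of length $m$. View an element as a circuit of $m$ gates on $n$ wires. Keep a queue of wire segments, starting with the $n$ initial ones, and remove one at a time. If the segment removed is the last input of some gate to be removed, record that gate and append its $k$ outputs to the queue. There are $km+n$ removals. The element is determined by which $m$ of them record a gate, and by the other $k-1$ wires of each such gate. So $t_m\leq\binom{km+n}m\binom n{k-1}^m$, and
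$$\limsup_m t_m^{1/m}\leq\gamma\equiv\frac{k^k}{(k-1)^{k-1}}\,\frac{n^{k-1}}{(k-1)!}.$$
The entries of $U^m|\emptyset\rangle$ sum to $\binom nk^m$, and at most $t_m$ of them are nonzero. By Cauchy--Schwarz, the spectral radius of $U$ is at least $\binom nk/\sqrt\gamma$. Since $U$ raises length by one, it is unitarily equivalent to $e^{i\varphi}U$ for every $\varphi$. So $\|U+U^\dagger\|$ is twice the numerical radius of $U$, which is at least twice its spectral radius. Thus $\|\mathcal Y\|^2\geq4\binom nk/\gamma-o(1)$. Finally, \cref{kappaeven} gives $s\gamma/k!=(n\sigma/\kappa_p)^{k-1}<4$.
\end{proof}
\end{lemma}

So for every even $p$, no norm bound for Kikuchi matrices can bring their variational guarantee down to the constant $\kappa_p$. We do not know whether some other algorithm has a smaller constant, or whether the separation between the best quantum and classical algorithms can exceed the fourth power.

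\end{document}
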